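# An Elementary Convergence Proof for a Dual Algorithm in Convex Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros, Frenk, Schaible and Zhang proposed an algorithm for the standard dual of a convex generalized fractional program on a compact set. Under a Slater condition they proved that its values converge at least linearly to the primal optimal value. We give a short, self-contained proof of this theorem, including its refined rate estimate, and correct one index in the case of finite termination. The proof uses no subgradients and no multiplier or minimax theorem. It applies whenever the parametric subproblems have optimal solutions, and a separate compactness argument shows that the Slater condition guarantees this. The same argument shows that their superlinear convergence result, which assumes a unique minimizer of the dual ratio at each dual optimum, holds with the ordinary Slater condition in place of the strong one.

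**Key words:** Generalized fractional programming, Dinkelbach-type algorithm, duality, rate of convergence.

## 1. Introduction

A generalized fractional program asks for the minimum of the largest of finitely many ratios. The parametric method of Dinkelbach (1967) for one ratio was carried over to such programs by Crouzeix *et al.* (1985). For convex programs, Barros *et al.* (1996a) gave a method that approaches the optimal value from below by solving a partial dual. Barros *et al.* (1996b) then did the same for the standard Lagrangian dual. Later work includes the general treatment of min-max fractional programs by Frenk and Schaible (2004) and the proximal dual method of El Haffari and Roubi (2017).

The main result of Barros *et al.* (1996b), their Theorem 5, establishes monotone and at least linear convergence on a compact set under a Slater condition. Its proof rests on three auxiliary results:

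- strong duality with attainment, derived from Theorem 28.2 of Rockafellar (1970) and Theorem 4.1 of Crouzeix *et al.* (1985);
- a description of the level sets of the dual objective;
- a formula for the subdifferential of a parametric value function.

We replace all three by a least-squares argument and one chain of inequalities. The chain compares the next iterate with an arbitrary dual point, so a dual optimum is not needed to obtain convergence. It gives the stopping rule, monotonicity, convergence and both rate estimates together. The only theorem used is that a continuous function on a compact set attains its extrema.

Several ingredients have earlier sources. At an optimal dual point, the two ends of our chain form inequality (15) of Barros *et al.* (1996b), which they derive from subgradients. Bounding a parametric minimum by inserting a minimizer of a related problem goes back to Dinkelbach (1967) and Crouzeix *et al.* (1985). The absence of a duality gap is due to Jagannathan and Schaible (1983). We reprove it by the classical nearest-point argument for convex theorems of the alternative, such as that of Fan *et al.* (1957). Reading multipliers from constraint violations is also the idea of the penalty proofs of McShane (1973) and Bertsekas *et al.* (2004). Our contribution is the reduction of the whole theorem to these elementary steps. We also remove the strong Slater condition from the superlinear result, which to our knowledge is new.

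Section 2 states the problem and the algorithm. Section 3.1 proves the convergence theorem. Section 3.2 treats the Slater condition and superlinear convergence, and Section 4 concludes.

## 2. Generalized Fractional Programming

Let $S\subset\mathbb R^n$ be compact and convex, let $f,g:S\to\mathbb R^m$ be continuous with $f$ convex and $g>0$, and let $h:\mathbb R^n\to\mathbb R^r$ be convex, hence continuous. Convexity and inequalities for vectors are meant componentwise. Throughout, $\mathcal X:=\{x\in S:h(x)\le0\}$ is nonempty and one of the following holds:

(C1) $g$ is concave on $S$, and $f\ge0$ on $\mathcal X$;

(C2) $g$ is affine on $S$.

The primal problem is

$$\vartheta:=\min_{x\in\mathcal X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}. \tag{P}$$

Since (C1) forces $\vartheta\ge0$, the function $f-\vartheta g$ is convex in both cases.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$ and put $W:=\Sigma\times\mathbb R^r_+$. For $x\in S$, $w=(y,z)\in W$ and $\lambda\in\mathbb R$ define

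$$R(x,w):=\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)},\qquad L(x,w,\lambda):=y^\top\bigl(f(x)-\lambda g(x)\bigr)+z^\top h(x).$$

These functions are linked by the identity

$$L(x,w,\lambda)=y^\top g(x)\,\bigl(R(x,w)-\lambda\bigr). \tag{1}$$

The factor $y^\top g(x)$ always lies between

$$\delta:=\min_{x\in S}\min_i g_i(x)>0\qquad\text{and}\qquad\Delta:=\max_{x\in S}\max_i g_i(x).$$

The standard dual and its parametric problem are

$$\sup_{w\in W}d(w),\qquad\text{where } d(w):=\min_{x\in S}R(x,w), \tag{D}$$

and

$$G(\lambda):=\sup_{w\in W}\ \min_{x\in S}L(x,w,\lambda). \tag{D$_\lambda$}$$

In this notation, Algorithm 3 of Barros *et al.* (1996b) reads as follows.

ALGORITHM 1.

**Step** 0. Under (C1), put $\lambda_0:=0$. Otherwise choose $w_0\in W$ and put $\lambda_0:=d(w_0)$. Put $k:=1$.

**Step** 1. Find an optimal solution $w_k=(y_k,z_k)$ of $(\mathrm D_{\lambda_{k-1}})$.

**Step** 2. If $G(\lambda_{k-1})=0$, stop.

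**Step** 3. Put $\lambda_k:=d(w_k)$, increase $k$ by one and return to Step 1.

Let $k^*\in\{1,2,\dots,\infty\}$ count the executions of Step 1. If $k^*$ is finite, we also write $\lambda_{k^*}:=d(w_{k^*})$. For $0\le k<k^*$ and $w=(y,z)\in W$, the refined rate estimate involves

$$\begin{aligned}
\Delta_k(w)&:=\max\{y^\top g(x):x\text{ minimizes }L(\cdot,w,\lambda_k)\text{ on }S\},\\
\delta_{k+1}&:=\min\{y_{k+1}^\top g(x):x\text{ minimizes }R(\cdot,w_{k+1})\text{ on }S\}.
\end{aligned}$$

The sets of minimizers are nonempty and compact, so both numbers are attained. Both belong to $[\delta,\Delta]$.

## 3. Convergence of the Dual Algorithm

By (1), the objective of Step 1 equals the gain $d(w)-\lambda$ up to a factor in $[\delta,\Delta]$. Maximizing it therefore secures at least the fraction $\delta/\Delta$ of the largest possible gain. We first make this precise, without any constraint qualification, and then examine what the Slater condition adds.

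### 3.1. Linear Convergence

The first lemma identifies the largest possible gain as $\vartheta-\lambda$. It is the only step of this subsection that uses convexity. We write $v^+$ for the componentwise positive part of $v$, $\|v\|$ for its Euclidean norm, and $e$ for the vector of ones.

LEMMA 1. $\ \sup_{w\in W}d(w)=\vartheta$.

*Proof.* An optimal solution $x_*$ of (P) satisfies $f(x_*)\le\vartheta g(x_*)$ and $h(x_*)\le0$. Thus $d(w)\le R(x_*,w)\le\vartheta$ for all $w\in W$.

For the converse, fix $\varepsilon>0$ and consider the convex function

$$u(x):=\bigl(f(x)-\vartheta g(x)+\varepsilon e,\ h(x)\bigr).$$

By the definition of $\vartheta$, the vector $u(x)$ has a positive component for every $x\in S$. Let $\bar x$ minimize $\|u(x)^+\|$ on $S$, and put $p=(a,b):=u(\bar x)^+\ne0$, with $a\in\mathbb R^m_+$ and $b\in\mathbb R^r_+$.

For $x\in S$ and $0<t\le1$, convexity gives $u(\bar x+t(x-\bar x))\le p+t(u(x)-p)$. Since $v\le v'$ implies $\|v^+\|\le\|v'\|$, the choice of $\bar x$ yields

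$$\|p\|^2\le\|p+t(u(x)-p)\|^2.$$

Expanding, dividing by $t$ and letting $t\downarrow0$, we obtain

$$p^\top u(x)\ge\|p\|^2>0\qquad\text{for all }x\in S. \tag{2}$$

Taking $x=x_*$ shows that $a\neq0$, because $b^\top h(x_*)\le0$. Hence $w:=p/(e^\top a)$ belongs to $W$, and (2) gives $L(\cdot,w,\vartheta)>-\varepsilon$ on $S$. By (1), $d(w)\ge\vartheta-\varepsilon/\delta$. ∎

We can now prove Theorem 5 of Barros *et al.* (1996b).

THEOREM 2. *In the setting of Section 2, suppose that the problem in Step 1 has an optimal solution whenever this step is reached. (By Lemma 3 below, this is automatic under the Slater condition.)*

*(a) For $0\le k<k^*-1$ we have $\lambda_k<\lambda_{k+1}\le\vartheta$. Thus no iterate $w_k$ with $k<k^*-1$ solves (D), and the values $\lambda_k$, $0\le k<k^*$, increase strictly.*

*(b) If $k^*$ is finite, then $\lambda_{k^*-1}=\lambda_{k^*}=\vartheta$.*

*(c) If $k^*=\infty$, then $\vartheta-\lambda_{k+1}\le(1-\delta/\Delta)(\vartheta-\lambda_k)$ for all $k\ge0$, and $\lambda_k\to\vartheta$.*

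*(d) If $w_*$ is any optimal solution of (D), then for $0\le k<k^*$*

$$\vartheta-\lambda_{k+1}\le\Bigl(1-\frac{\Delta_k(w_*)}{\delta_{k+1}}\Bigr)(\vartheta-\lambda_k)\le\Bigl(1-\frac\delta\Delta\Bigr)(\vartheta-\lambda_k). \tag{3}$$

*Proof.* By Step 0 and Lemma 1, every $\lambda_k$ is at most $\vartheta$. Fix $0\le k<k^*$ and $w\in W$. Let $x$ and $x'$ be points attaining $\Delta_k(w)$ and $\delta_{k+1}$, respectively. Then

$$\Delta_k(w)\bigl(d(w)-\lambda_k\bigr)\le L(x,w,\lambda_k)\le G(\lambda_k)\le L(x',w_{k+1},\lambda_k)=\delta_{k+1}(\lambda_{k+1}-\lambda_k). \tag{4}$$

The first and last relations follow from (1). The second holds because $x$ minimizes $L(\cdot,w,\lambda_k)$, and the third because $w_{k+1}$ solves $(\mathrm D_{\lambda_k})$.

Taking $w=w_*$, so that $d(w)=\vartheta$, and dividing by $\delta_{k+1}$ proves (d).

For arbitrary $w$, the left side of (4) is at least $\delta(\vartheta-\lambda_k)-\Delta(\vartheta-d(w))$. Letting $d(w)\to\vartheta$, as Lemma 1 allows, and using $\lambda_{k+1}\le\vartheta$, we get

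$$0\le\delta(\vartheta-\lambda_k)\le G(\lambda_k)\le\delta_{k+1}(\lambda_{k+1}-\lambda_k)\le\Delta(\vartheta-\lambda_k). \tag{5}$$

If $k<k^*-1$, then $G(\lambda_k)\ne0$, and (5) gives (a). If $k=k^*-1$, then $G(\lambda_k)=0$, so $\lambda_k=\vartheta$ and all members of (5) vanish. This is (b). Finally, (5) gives $\lambda_{k+1}-\lambda_k\ge(\delta/\Delta)(\vartheta-\lambda_k)$, and (c) follows. ∎

The original statement asserts that $w_k$ is nonoptimal for all $k<k^*$. For $k^*=\infty$ this is (a). For finite $k^*$ the index $k^*-1$ must be excluded, as (b) shows, and the original Step 2 itself declares $w_{k^*-1}$ optimal. For example, with $m=r=1$, $f=g\equiv1$ and $h\equiv-1$, we have $k^*=2$ and $w_1=(1,0)$ is optimal.

### 3.2. The Slater Condition and Superlinear Convergence

We now check that Step 1 can always be carried out under the standing assumption of Barros *et al.* (1996b).

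**Slater condition**
*Some point $\hat x$ in the relative interior of $S$ satisfies $h(\hat x)\le0$, with $h_j(\hat x)<0$ for every nonaffine component $h_j$.*

This condition does not bound the multipliers. If an affine equation is written as two inequalities, both multipliers can be raised by the same amount without any effect. However, the algorithm depends on $z$ only through the function $z^\top h$ on $S$, and these functions can be bounded.

We use the relative interior point as in the usual proofs of multiplier rules. We also need one elementary fact: the nonnegative combinations of finitely many vectors in a finite-dimensional space form a closed set (see Rockafellar, 1970, Theorem 19.1).

LEMMA 3. *Assume the Slater condition. Let $w_l=(y_l,z_l)\in W$ be a sequence such that the functions $L(\cdot,w_l,\lambda)$ have a common lower bound on $S$ for some fixed $\lambda$. Then there is $\bar w=(\bar y,\bar z)\in W$ such that, along a subsequence,*

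$$y_l\to\bar y\qquad\text{and}\qquad z_l^\top h\to\bar z^\top h\ \text{ uniformly on }S. \tag{6}$$

*Consequently (D) and all problems $(\mathrm D_\lambda)$, $\lambda\in\mathbb R$, have optimal solutions.*

*Proof.* Give the span of $h_1,\dots,h_r$, viewed as functions on $S$, the maximum norm. In this finite-dimensional space the cone $H:=\{z^\top h:z\ge0\}$ is closed. As $\Sigma$ is compact, (6) follows once we show that the functions $\phi_l:=z_l^\top h$ are bounded in norm.

By hypothesis, and since $f$ and $g$ are bounded, the $\phi_l$ have a common lower bound. If their norms were unbounded, a subsequence of $\phi_l/\|\phi_l\|_\infty$ would converge to some $\phi=z^\top h\in H$ with $\phi\ge0$ and $\|\phi\|_\infty=1$. Evaluation at $\hat x$ shows that $\phi(\hat x)=0$ and that $z_j=0$ for every nonaffine $h_j$. So $\phi$ is affine and attains its minimum $0$ at a relative interior point of $S$. It therefore vanishes on $S$, a contradiction.

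By (6), $L(\cdot,w_l,\lambda)$ and $R(\cdot,w_l)$ converge uniformly to $L(\cdot,\bar w,\lambda)$ and $R(\cdot,\bar w)$, so their minima converge too. It remains to apply this to maximizing sequences. A maximizing sequence of $(\mathrm D_\lambda)$ clearly meets the hypothesis. So does one of (D), because (1) gives $L(\cdot,w_l,\lambda)\ge0$ for $\lambda=\inf_l d(w_l)$. ∎

This completes the proof of the original theorem under its original hypotheses.

For superlinear convergence, Proposition 7 of Barros *et al.* (1996b) assumes the strong Slater condition $h(\hat x)<0$, which excludes equality constraints. Its purpose there is to provide accumulation points of the iterates. The convergence in (6) serves equally well.

PROPOSITION 4. *Assume the Slater condition, and suppose that $R(\cdot,w_*)$ has a unique minimizer on $S$ for every optimal solution $w_*$ of (D). If $k^*=\infty$, then*

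$$\lim_{k\to\infty}\frac{\vartheta-\lambda_{k+1}}{\vartheta-\lambda_k}=0.$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the quotient tends to zero. Since $d(w_{k+1})\ge\lambda_0$, we have $L(\cdot,w_{k+1},\lambda_0)\ge0$. By Lemma 3 we may pass to a further subsequence along which $y_{k+1}\to y_*$ and $R(\cdot,w_{k+1})\to R(\cdot,w_*)$ uniformly, for some $w_*=(y_*,z_*)\in W$. Then $d(w_*)=\lim\lambda_{k+1}=\vartheta$, so $w_*$ solves (D).

Let $x_k$ and $x'_k$ be the points used in (4) for $w=w_*$. By (4) and (5),

$$0\le L(x_k,w_*,\lambda_k)\le\Delta(\vartheta-\lambda_k)\to0,$$

so (1) gives $R(x_k,w_*)\to\vartheta$. Also $R(x'_k,w_{k+1})=\lambda_{k+1}\to\vartheta$, so uniform convergence gives $R(x'_k,w_*)\to\vartheta$.

Since $S$ is compact, both $x_k$ and $x'_k$ converge along the subsequence to the unique minimizer $\tilde x$ of $R(\cdot,w_*)$. Hence $\Delta_k(w_*)=y_*^\top g(x_k)$ and $\delta_{k+1}=y_{k+1}^\top g(x'_k)$ have the same limit $y_*^\top g(\tilde x)>0$. Now apply (3). ∎

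The sufficient conditions in Corollary 8 of Barros *et al.* (1996b) carry over as well.

COROLLARY 5. *Assume the Slater condition. Suppose that every $f_i$ is strictly convex, or that (C1) holds and every $g_i$ is strictly concave. Then Algorithm 1 either terminates or its values converge superlinearly.*

*Proof.* Let $k^*=\infty$. Under (C1), Theorem 2(a) gives $\vartheta>\lambda_0=0$. In either case, therefore, every $f_i-\vartheta g_i$ is strictly convex. If $w_*$ solves (D), then $L(\cdot,w_*,\vartheta)$ is strictly convex and nonnegative on $S$, so it has at most one zero. By (1), its zeros are the minimizers of $R(\cdot,w_*)$, and Proposition 4 applies. ∎

## 4. Conclusions

For convex generalized fractional programs on a compact set, the convergence theorem for the dual algorithm follows from the single chain (4). Each hypothesis has a separate role. The bounds on the denominators give the linear rate. Convexity identifies the limit with the primal value. The Slater condition provides compactness of the functions $z^\top h$, which makes the subproblems solvable and, together with uniqueness of the minimizer at each dual optimum, makes the convergence superlinear.

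## References

Barros, A. I., Frenk, J. B. G., Schaible, S., and Zhang, S. (1996a). A new algorithm for generalized fractional programs. *Mathematical Programming*, **72**, 147–175.

Barros, A. I., Frenk, J. B. G., Schaible, S., and Zhang, S. (1996b). Using duality to solve generalized fractional programming problems. *Journal of Global Optimization*, **8**, 139–170.

Bertsekas, D. P., Ozdaglar, A. E., and Tseng, P. (2004). Enhanced Fritz John conditions for convex programming. Report LIDS 2631, Massachusetts Institute of Technology.

Crouzeix, J.-P., Ferland, J. A., and Schaible, S. (1985). An algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, **47**, 35–49.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, **13**, 492–498.

El Haffari, M. and Roubi, A. (2017). Convergence of a proximal algorithm for solving the dual of a generalized fractional program. *RAIRO Operations Research*, **51**, 985–1004.

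Fan, K., Glicksberg, I., and Hoffman, A. J. (1957). Systems of inequalities involving convex functions. *Proceedings of the American Mathematical Society*, **8**, 617–622.

Frenk, J. B. G. and Schaible, S. (2004). Fractional programming. ERIM Report ERS-2004-074-LIS, Erasmus University Rotterdam.

Jagannathan, R. and Schaible, S. (1983). Duality in generalized fractional programming via Farkas' lemma. *Journal of Optimization Theory and Applications*, **41**, 417–424.

McShane, E. J. (1973). The Lagrange multiplier rule. *American Mathematical Monthly*, **80**, 922–925.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton, New Jersey.
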